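# Optimal Dynamic Regret and Constraint Violation Bounds for Constrained Online Convex Optimization with Bandit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online convex optimization with adversarial constraints when the learner sees only two numbers per round: the cost and the violation of the action it played. The constraints need not have a common feasible point. Given a path-length budget $P\ge1$, our algorithm has dynamic regret $\tilde O(T^{2/3}P^{1/3})$ against all feasible comparator sequences of path length at most $P$. Its cumulative constraint violation is $\tilde O(P+\mathbb P_T^\star)$, where $\mathbb P_T^\star$ is the length of the shortest feasible path. The hidden factors are polynomial in the dimension and in $\log T$, so the violation bound contains no power of the horizon. Both bounds hold with high probability against adaptive adversaries. We prove simultaneous lower bounds showing that every term is necessary, as is the budget parameter itself. The main tool is a martingale coupling between the played point and a distribution over comparators. It converts one observed violation into a Lipschitz surrogate function whose average size is proportional to that violation. The algorithm is explicit, but its running time is exponential in the dimension.

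## 1 Introduction

In Online Convex Optimization (OCO), a learner plays points $x_1,\dots,x_T$ of a convex set $\mathcal X\subset\mathbb R^d$ and pays convex costs $f_t(x_t)$ that it learns about only afterwards (Zinkevich, 2003). In Constrained OCO (COCO), each round also carries an unknown convex constraint $g_t(x)\le0$. The learner must keep both its regret and its cumulative constraint violation (CCV), $\sum_t\max\{g_t(x_t),0\}$, small.

Most work on COCO assumes *common feasibility*, meaning that one action satisfies every constraint. Supantha and Sinha (2025) removed this assumption and bounded the dynamic regret against moving feasible comparators. Their algorithms need either the whole constraint function or its gradient. They closed with two open problems: to prove simultaneous lower bounds on dynamic regret and CCV, and to handle bandit feedback.

We determine the optimal rates under one-point bandit feedback, with matching simultaneous lower bounds. The difficulty is that a bandit learner has to perturb its actions in order to learn. A perturbation of fixed radius can cost that radius in violation on every round, which leads to a CCV polynomial in $T$. We let both the size and the shape of the perturbation follow the learner's uncertainty about the comparator. The violation can then be charged to the comparator's movement.

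**Our Contribution.** Throughout, $\tilde O$ hides factors polynomial in $d$ and $\log(T/\delta)$, where $\delta$ is the failure probability.

1. We give a bandit algorithm with dynamic regret $\tilde O(T^{2/3}P^{1/3})$ and CCV $\tilde O(P+\mathbb P_T^\star)$ (Theorem 6). This regret is optimal even without constraints. This CCV is optimal even with full information.
2. The result follows from a universal inequality, valid on all time intervals and for all comparators, feasible or not (Theorem 5). In particular, CCV $\tilde O(1+\mathbb P_T^\star)$ alone is achievable with no knowledge of any path length.
3. We prove simultaneous lower bounds (Theorem 7). Non-trivial regret at path length $P$ forces CCV $\Omega(P)$, even under common feasibility. Optimal regret at path length $P$ forces regret of the same order against a fixed comparator.

### 1.1 Related Works

**COCO with full information.** Under common feasibility, Sinha and Vaze (2024) obtained $O(\sqrt T)$ static regret and $O(\sqrt T\log T)$ CCV. Our halving of the cost weight is a discrete form of their exponential Lyapunov function. Balasundaram et al. (2026) brought the CCV below $\sqrt T$ in the plane, and Sarkar and Chakrabartty (2026) obtained logarithmic bounds for strongly convex costs.

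**Bandit feedback.** One-point gradient estimates based on integration by parts were introduced to OCO by Flaxman et al. (2005). They underlie the dynamic regret bounds of Zhao et al. (2021) and the constrained algorithms of Yi et al. (2019) and K. Zhang et al. (2025). Without constraints, Liu et al. (2025) obtained expected regret $\tilde O(T^{2/3}P^{1/3})$ for known $P$ and an oblivious adversary, with an algorithm that is not polynomial-time. From Bubeck, Eldan and Lee (2021) we take the plan of keeping a distribution over comparators and updating it with a surrogate that underestimates the loss. Our sampling rule and surrogates are different.

With finitely many arms, optimal adaptation to an unknown number of switches is impossible against adaptive adversaries (Marinov and Zimmert, 2021) and possible against oblivious ones (M. Zhang, 2026). Theorem 7(i) is a convex analogue of the former result. It borrows the idea of an adversary that resets when the learner explores.

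| Reference | Feedback | Regret | CCV |
|---|---|---|---|
| Supantha and Sinha (2025) | full constraint | $\sqrt{T(1+P)}$ | $\sqrt{T(1+\mathcal P_T^\star)}$ |
| Supantha and Sinha (2025) | gradients | $(1+P)\sqrt T$ | $T^{3/4}+\sqrt{T(1+\mathbb P_T^\star)}$ |
| K. Zhang et al. (2025) | one point | $T^{3/4+a}$ (static) | $T^{1-a/2}$, $0<a<\frac14$ |
| Zhao et al. (2021) | one point | $T^{3/4}\sqrt{1+P}$ | no constraints |
| Liu et al. (2025) | one point | $T^{2/3}P^{1/3}$ | no constraints |
| **Theorem 6**, tight by **Theorem 7** | one point | $T^{2/3}P^{1/3}$ | $P+\mathbb P_T^\star$ |

*Table 1. Bounds at comparator path length $P\ge1$, omitting logarithms and dimension factors. Here $\mathcal P_T^\star\ge\mathbb P_T^\star$ is the path length of the per-round constrained minimizers. The first two rows are dimension-free. The last two take $P$ as input.*

**Convex Body Chasing.** Paying in proportion to the shortest feasible path is the goal in convex body chasing (Friedman and Linial, 1993), where each constraint is shown in full before the learner moves. We obtain such a guarantee for the violation from one function value per round, although we do not bound the learner's own movement. Our subroutine combines three known ideas:

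- Fixed Share (Herbster and Warmuth, 1998);
- scale-dependent learning rates, as in algorithmic chaining (Cesa-Bianchi et al., 2017) and entropic algorithms for metrical task systems (Bubeck et al., 2019; Coester and Lee, 2019);
- an optimistic bias for high-probability bounds (Auer et al., 2002).

## 2 Problem Statement and Performance Metrics

The decision set $\mathcal X\subset\mathbb R^d$ is compact and convex, with Euclidean diameter at most $1$. The horizon $T\ge2$ is known. In round $t$ the adversary chooses convex $1$-Lipschitz functions $f_t:\mathcal X\to[0,1]$ and $g_t:\mathcal X\to(-\infty,1]$. Other scales reduce to this one by rescaling.

The adversary may use everything that happened in earlier rounds. As usual for bandits, it does not see the learner's randomization in round $t$. The learner plays $x_t\in\mathcal X$ and observes only $f_t(x_t)$ and $g_t^+(x_t)=\max\{g_t(x_t),0\}$.

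**Definition (Comparators).** For a sequence $u=u_{1:T}$ in $\mathcal X$ and an interval $I\subseteq[T]$, its path length and violation on $I$ are
$$\mathcal P_I(u)=\sum_{t:\ t-1,t\in I}\|u_t-u_{t-1}\|,\qquad \mathcal V_I(u)=\sum_{t\in I}g_t^+(u_t).$$
We write $\mathcal P_T,\mathcal V_T$ when $I=[T]$. The sequence is *feasible* if $\mathcal V_T(u)=0$. The infimum of $\mathcal P_T(u)$ over feasible sequences is $\mathbb P_T^\star$.

**Definition (Dynamic Regret and CCV).**
$$\mathrm{Regret}_T(u)=\sum_{t=1}^T\big(f_t(x_t)-f_t(u_t)\big),\qquad \mathrm{CCV}_T=\sum_{t=1}^Tg_t^+(x_t).$$

**Notation.** Fix $\delta\in(0,1)$ and put
$$K=\lceil\log_2T\rceil,\qquad r_k=2^{-k},\qquad \Lambda=\ln\big(2K(65T)^dT^2/\delta\big).$$
A function on $\mathcal X$ is *$\ell$-regular* if it is $\ell$-Lipschitz and bounded by $\ell$ in absolute value. We write $\mu[F]$ for the mean of $F$ under a distribution $\mu$. The expectation $\mathbb E_t$ is over the learner's randomization in round $t$ only. For a random function $F$, the expression $(\mathbb E_tF)(u_t)$ denotes the mean function evaluated at $u_t$. It is therefore meaningful for comparators chosen in hindsight.

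## 3 COCO with Bandit Feedback

### 3.1 Preliminaries: Universal Dynamic Regret for Random Lipschitz Losses

Our surrogates will be random and non-convex, so we need a subroutine that outputs distributions on $\mathcal X$.

For $0\le k\le K$, let $N_k$ be a maximal subset of $\mathcal X$ with pairwise distances greater than $r_k$. Every point of $\mathcal X$ is within $r_k$ of $N_k$. The set $N_0$ is a single point, called the root. We treat the layers as disjoint and call $c\in N_k$ a *child* of $v\in N_{k-1}$ if $\|c-v\|\le6r_k$. By volume comparison, $|N_k|\le(5T)^d$, and the set $\mathrm{ch}(v)$ of children has between $1$ and $13^d$ elements.

> **Algorithm 1: Nested Fixed Share**
>
> Start with $\pi_1(\cdot|v)$ uniform on $\mathrm{ch}(v)$. In round $t$:
>
> 1. Output the law $\mu_t$ of the endpoint in $N_K$ of a walk from the root with transitions $\pi_t$.
> 2. Receive functions $F_{t,1},F_{t,2}$ and numbers $\ell_{t,1},\ell_{t,2}$. Put $F_t=\sum_{i=1}^2\big(F_{t,i}-12K\ell_{t,i}|F_{t,i}|\big)$.
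> 3. Set $m_t=F_t$ on $N_K$. For $k=K,\dots,1$ and $v\in N_{k-1}$, set
> $$m_t(v)=-r_k\ln\sum_{c\in\mathrm{ch}(v)}\pi_t(c|v)e^{-m_t(c)/r_k},$$
> $$\pi_{t+1}(c|v)=\Big(1-\frac1T\Big)\pi_t(c|v)e^{(m_t(v)-m_t(c))/r_k}+\frac1{T|\mathrm{ch}(v)|}.$$

**Theorem 1.** *Suppose that $F_{t,i}$ is $\ell_{t,i}$-regular, where $\ell_{t,i}\le1/(200K)$ is fixed before the randomization of round $t$. With probability at least $1-\delta$, for all intervals $I$ and all sequences $u$,*
$$\sum_{t\in I}\sum_{i=1}^2\Big(\mu_t[F_{t,i}]-(\mathbb E_tF_{t,i})(u_t)\Big)\le228K\sum_{t\in I}\sum_{i=1}^2\ell_{t,i}\,\mu_t[|F_{t,i}|]+6K\Lambda\big(1+\mathcal P_I(u)\big).$$

The proof is in Appendix A.1. The theorem shows what a surrogate for the constraint must achieve. It needs a bounded Lipschitz constant and an average size proportional to the observed violation. Its contribution to the first term on the right can then be absorbed into the CCV.

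### 3.2 Constructing the Surrogate Functions

Fix a round and drop the index $t$. Let $\bar u$ be the mean of $\mu$. The map $a\mapsto\mu[|a\cdot(u-\bar u)|]$ is a seminorm. By John's theorem, there is a positive semidefinite matrix $W$ with
$$\|Wa\|\le\mu\big[|a\cdot(u-\bar u)|\big]\le\sqrt d\,\|Wa\|\qquad\text{for all }a\in\mathbb R^d.\tag{1}$$
Put
$$\rho=\frac1{16d},\qquad n=2(d+\ln T),\qquad B=70nd^2.$$
The learner draws $y$ from the density $q(y)\propto e^{-n\|y\|}$ on the unit ball and plays
$$x=x(y)=\bar u+\rho Wy.\tag{2}$$

For a threshold $s\in(0,1]$, let $\Pi$ be the orthogonal projection onto the eigenspaces of $W$ with eigenvalues at least $s$. We estimate slopes only in these directions. The other directions are paid for through
$$e_s(u)=\|(\mathrm{Id}-\Pi)(u-\bar u)\|+s.$$
Writing $\dagger$ for the pseudoinverse, define
$$\zeta(u)=W^\dagger\Pi(u-\bar u),\qquad\phi=\frac{\zeta}{\max\{\|\zeta\|,2d\}},\qquad M=\mu[\zeta\phi^\top],\qquad\theta=M^\dagger(\phi-\mu[\phi]),$$
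$$\omega_s(u,y)=1+\rho\,\theta(u)\cdot y,\qquad w_s(u,y)=\zeta(u)/\rho-\Pi y.$$
These definitions give
$$\rho Ww_s(u,y)=\Pi(u-x(y)).\tag{3}$$
The next lemma says that the joint law $\omega_s(u,y)\,\mu(du)\,q(y)dy$ is a martingale coupling: given $y$, the mean of $\Pi u$ is $\Pi x(y)$.

**Lemma 2.** *We have $\mu[\|\zeta\|]\le2d$, $\mu[e_s]\le3ds$ and $\|M^\dagger\|\le4d$. For every $y$ in the unit ball,*
$$\tfrac12\le\omega_s\le\tfrac32,\qquad\mu[\omega_s(\cdot,y)]=1,\qquad\mu[\omega_s(\cdot,y)w_s(\cdot,y)]=0,\qquad x(y)\in\mathcal X.$$

**Proof.** Let $G$ be a standard Gaussian vector and let $S$ be a symmetric matrix. By (1),
$$\mu[\|S(u-\bar u)\|]=\sqrt{\pi/2}\;\mathbb E_G\,\mu[|SG\cdot(u-\bar u)|]\le2d\,\|WS\|.$$
The choices $S=W^\dagger\Pi$ and $S=\mathrm{Id}-\Pi$ give the first two bounds.

The matrix $M$ is symmetric and vanishes on the kernel of $\Pi$. For $a$ in the range of $\Pi$, (1) gives $\mu[|a\cdot\zeta|]\ge\|a\|$. Hence, by Cauchy–Schwarz,
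$$a^\top Ma\ge\frac{\mu[|a\cdot\zeta|]^2}{\mu[\max\{\|\zeta\|,2d\}]}\ge\frac{\|a\|^2}{4d}.$$
So $\|M^\dagger\|\le4d$ and $\|\rho\theta\|\le\frac12$, which bounds $\omega_s$.

We have $\mu[\theta]=\mu[\zeta]=0$ and $\mu[\zeta\theta^\top]=MM^\dagger=\Pi$. Thus $\mu[\omega_s]=1$ and $\mu[\omega_s\zeta]=\rho\Pi y$, which gives $\mu[\omega_sw_s]=0$.

Finally, take $s$ below every positive eigenvalue of $W$. By (1), $u-\bar u$ lies in the range of $W$ for $\mu$-almost every $u$. Then (3) gives $x(y)=\mu[\omega_su]$, a convex combination of points of $\mathcal X$. ∎

Let $q_0$ be $q$ minus its constant value on the unit sphere. Then $0\le q_0\le q$ and $\|\nabla q_0\|=nq$ almost everywhere. Comparison with the ball of radius $\frac12$ gives
$$\int(q-q_0)\,dy\le2^de^{-n/2}\le1/T.\tag{4}$$
Define
$$\psi_s(u,y)=-\frac{\operatorname{div}_y\big(q_0\,\omega_s\,w_s\big)}{q(y)}.$$
Since $q_0$ vanishes on the sphere, integration by parts gives, for every Lipschitz function $H$ on the ball,
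$$\mathbb E\big[H(y)\psi_s(u,y)\big]=\int q_0\,\omega_s\,\nabla H\cdot w_s\,dy.\tag{5}$$

**Lemma 3.** *For almost every $y$, the function $\psi_s(\cdot,y)$ is $(B/s)$-regular, with $\mu[\psi_s]=0$ and $\mu[|\psi_s|]\le B$. Moreover, $\omega_s(\cdot,y)$ is $(2/s)$-regular and $e_s$ is $2$-regular.*

**Proof.** The identity $\mu[\psi_s]=0$ holds because $\mu[\omega_sw_s]$ vanishes for all $y$. Expanding the divergence,
$$\psi_s=b\cdot w_s+\omega_s\frac{q_0}{q}\operatorname{rank}\Pi,\qquad b=-\frac{\omega_s\nabla q_0+q_0\rho\theta}{q},\qquad\|b\|\le2n.$$
Hence $|\psi_s|\le32nd\|\zeta\|+4n$. Lemma 2 now gives $\mu[|\psi_s|]\le B$, and $\|\zeta\|\le1/s$ gives $|\psi_s|\le B/s$.

For the Lipschitz bound, regard everything as a function of $\zeta$, and put $R=\max\{\|\zeta\|,2d\}$. The derivative of $\phi$ has norm at most $1/R$. So the derivatives of $\rho\theta$ and $\omega_s$ have norm at most $1/(4R)$, and that of $b$ has norm at most $n/(2R)$. Also $\|w_s\|\le17dR$. The gradient of $\psi_s$ therefore has norm at most $9nd+32nd+1\le B$.

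Since $\zeta$ is $(1/s)$-Lipschitz in $u$, the claims for $\psi_s$ and $\omega_s$ follow. The claim for $e_s$ is immediate. ∎

The surrogate cost uses a single threshold $s$:
$$\hat f(u)=f(x)\big(\omega_s(u,y)+\psi_s(u,y)\big)-e_s(u).\tag{6}$$

A single threshold would be too crude for the constraint. We cut the observed violation $z=g^+(x)$ into dyadic slices and give each slice a threshold proportional to its height. For $1\le k\le K$, put
$$\sigma_k(z)=\min\{(z-r_k)^+,r_k\},\qquad\chi_k(z)=\mathbf 1\{r_k<z\le2r_k\},\qquad s_k=\frac{r_k}{18d}.$$
The surrogate constraint is
$$\hat g(u)=2z+\sum_{k=1}^K\Big(4\sigma_k(z)\,\psi_{s_k}(u,y)-6\chi_k(z)\,e_{s_k}(u)\Big).\tag{7}$$
Both surrogates can be computed from the bandit feedback.

**Lemma 4.** *For every $u\in\mathcal X$:*

*(a) $\hat f$ is $(2B/s)$-regular, and*
$$\mu[|\hat f|]\le2B,\qquad\mu[\hat f]\ge f(x)-3ds,\qquad\mathbb E\hat f(u)\le f(u)+1/T.$$

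*(b) $\hat g$ is $L$-regular for $L=80dKB$, and*
$$\mu[|\hat g|]\le5B\,g^+(x),\qquad\mu[\hat g]\ge g^+(x),\qquad\mathbb E\hat g(u)\le6g^+(u)+4/T.$$

**Proof.** Let $h$ be $f$ or $g^+$, extended to a convex $1$-Lipschitz function on $\mathbb R^d$, and put $H(y)=h(x(y))$. Wherever $H$ is differentiable, $\nabla H=\rho W\xi$ for any subgradient $\xi$ of $h$ at $x$. We have $\|(\mathrm{Id}-\Pi)(u-x)\|\le e_s(u)$. So (3) and convexity give, for almost every $y$,
$$\nabla H\cdot w_s=\xi\cdot\Pi(u-x)\le h(u)-h(x)+e_s(u).\tag{8}$$

(a) All claims but the last follow directly from Lemmas 2 and 3. By symmetry, $\int q\,\omega_s=1$ and $\int q_0\,\omega_s=\int q_0$. Using (5), (8), (4) and $|f(u)-f(x)|\le1$,
$$\mathbb E[f(x)\psi_s]\le\int q_0\,\omega_s\big(f(u)-f(x)+e_s(u)\big)dy\le f(u)-\mathbb E[f(x)\omega_s]+e_s(u)+\frac1T.$$
This is the last claim.

(b) Since $\sigma_k\le r_k$, each term $4\sigma_k\psi_{s_k}$ is $72dB$-regular. At most one $\chi_k$ is nonzero, so the remaining terms together are $14$-regular. Hence $\hat g$ is $L$-regular.

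By Lemma 2, $6\sum_k\chi_k\,\mu[e_{s_k}]\le\sum_k\chi_kr_k\le z$. Together with $\mu[\psi_{s_k}]=0$, this gives $\mu[\hat g]\ge z$. Together with $\sum_k\sigma_k\le z$, it gives $\mu[|\hat g|]\le(3+4B)z\le5Bz$.

For the last claim take $h=g^+$. Almost everywhere, $\nabla(\sigma_k\circ H)=\chi_k(H)\nabla H$. By (5), (8) and $\frac12\le\omega_{s_k}\le\frac32$,
$$\mathbb E[4\sigma_k(z)\psi_{s_k}]\le\int q_0\,\chi_k(z)\big(6g^+(u)-2z+6e_{s_k}(u)\big)dy.$$
Since $q_0\le q$, the negative terms in (7) cover the terms $e_{s_k}(u)$ here. Summing over $k$,
$$\mathbb E\hat g(u)\le6g^+(u)+2\int z\,\big(q-q_0\mathbf 1\{z>r_K\}\big)dy\le6g^+(u)+\frac2T+2r_K.$$
It remains to note that $r_K\le1/T$. ∎

### 3.3 The COCO Algorithm: Design and Analysis

Put
$$\eta=\frac1{2400KLB},\qquad A=\frac{7K\Lambda}{\eta}=O\big(d^8\log^6(T/\delta)\big).$$

> **Algorithm 2: COCO with Bandit Feedback**
>
> In round $t$, with a cost weight $\gamma_t\in(0,1]$ determined by the past:
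>
> 1. Get $\mu_t$ from Algorithm 1 and play $x_t$ according to (2).
> 2. Observe $f_t(x_t)$ and $g_t^+(x_t)$. Form $\hat f_t$ by (6) with $s=\sqrt{\gamma_t}$, and $\hat g_t$ by (7).
> 3. Pass to Algorithm 1
> $$F_{t,1}=\eta\gamma_t\hat f_t,\quad\ell_{t,1}=2\eta B\sqrt{\gamma_t},\qquad F_{t,2}=\eta\hat g_t,\quad\ell_{t,2}=\eta L.$$

**Theorem 5 (Universal regret–violation inequality).** *With probability at least $1-\delta$, Algorithm 2 satisfies, for all intervals $I$ and all sequences $u$,*
$$\sum_{t\in I}\gamma_t\big(f_t(x_t)-f_t(u_t)\big)+\frac12\sum_{t\in I}g_t^+(x_t)\le A\big(1+\mathcal P_I(u)\big)+6\mathcal V_I(u)+4d\sum_{t\in I}\gamma_t^{3/2}.\tag{9}$$

**Proof.** By Lemma 4, $F_{t,i}$ is $\ell_{t,i}$-regular. Also $\ell_{t,1}\le\ell_{t,2}\le1/(200K)$, so Theorem 1 applies. Divide its conclusion by $\eta$. By Lemma 4, the left side is then at least
$$\sum_{t\in I}\Big(\gamma_t\big(f_t(x_t)-f_t(u_t)\big)-3d\gamma_t^{3/2}+g_t^+(x_t)-6g_t^+(u_t)\Big)-5.$$
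The first term on the right is at most
$$228K\eta\sum_{t\in I}\big(4B^2\gamma_t^{3/2}+5LB\,g_t^+(x_t)\big)\le\sum_{t\in I}\Big(\gamma_t^{3/2}+\frac12g_t^+(x_t)\Big).$$
Rearranging and using $5\le K\Lambda/\eta$ gives (9). ∎

With a constant weight, (9) permits a large violation if the regret is very negative. We use that negative regret to pay for lowering the weight.

**Choice of the weights.** Given a budget $P\ge1$, put
$$\gamma=\min\Big\{1,\Big(\frac{AP}{2dT}\Big)^{2/3}\Big\}.$$
Divide time into phases $j=0,\dots,K$, and use $\gamma_t=2^{-j}\gamma$ in phase $j$. A phase $j<K$ ends as soon as the violation incurred in it reaches $24AP$. Phase $K$, if reached, lasts until round $T$.

**Theorem 6 (Dynamic regret and CCV).** *With probability at least $1-\delta$, both of the following hold. Every sequence $u$ with $\mathcal P_T(u)+\mathcal V_T(u)\le P$ satisfies*
$$\mathrm{Regret}_T(u)\le7(AP)^{1/3}(dT)^{2/3}=O\big(d^{10/3}\log^2(T/\delta)\;T^{2/3}P^{1/3}\big).$$
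*Whether or not such a sequence exists,*
$$\mathrm{CCV}_T\le33KAP+2A\inf_u\big(\mathcal P_T(u)+\mathcal V_T(u)\big)=O\big(d^8\log^7(T/\delta)\,(P+\mathbb P_T^\star)\big).$$

**Proof.** We work on the event of Theorem 5 and apply (9) to each phase.

*Bounding CCV:* Each phase $j<K$ contributes at most $24AP+1\le25AP$. In phase $K$ we have $\gamma_t\le1/T$, so the first sum in (9) is at least $-1$. Also $4dT\gamma^{3/2}\le2AP$. For every $u$, phase $K$ therefore contributes at most
$$2+2A\big(1+\mathcal P_T(u)+\mathcal V_T(u)\big)+4AP.$$
Adding the phases gives the claim.

*Bounding Regret:* Let $\mathcal P_T(u)+\mathcal V_T(u)\le P$. The right side of (9) is then at most $4AP$. So the regret in phase $j$ is at most $4AP\cdot2^j/\gamma$. If that phase was completed, its regret is at most $-8AP\cdot2^j/\gamma$.

Let $J$ be the last phase started. If $J\ge1$, the bounds for phases $J-1$ and $J$ cancel, and the total regret is at most $0$. If $J=0$, it is at most $4AP/\gamma$. This proves the claim when $\gamma<1$. When $\gamma=1$, the claimed bound exceeds $T$ and holds trivially. ∎

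**Remark (No budget).** The constant weight $\gamma_t=1/T$ gives, on every interval and for every $u$,
$$\sum_{t\in I}g_t^+(x_t)\le12\,\mathcal V_I(u)+3A\big(1+\mathcal P_I(u)\big).$$
The constant weight $\gamma_t=T^{-1/2}$ gives regret $\tilde O\big(T^{3/4}+\mathcal P_T(u)\sqrt T\big)$ for every feasible $u$. Up to the hidden factors, this is at least as good as the bound of Zhao et al. (2021) whenever that bound is sublinear.

**Computational aspects.** Algorithm 1 stores and updates up to $K(65T)^d$ weights. This number is polynomial in $T$ for fixed $d$, but exponential in $d$.

## 4 Simultaneous Lower Bounds

**Theorem 7.** *There is a constant $c>0$ such that the following hold for $\mathcal X=[0,1]$, all $2\le P\le T$, and every randomized bandit algorithm.*

*(i) Let $g_t\equiv0$. Suppose the expected regret against the constant comparator $0$ is at most $R_0>0$ for every adversary. Then some adversary forces expected regret at least*
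$$c\min\big\{T,\;T\sqrt{P/R_0}\big\}$$
*against a comparator of path length at most $P$. In particular, the minimax regret at path length $P$ is $\Omega(T^{2/3}P^{1/3})$.*

*(ii) Some instance with $\mathbb P_T^\star\le P$ forces $\mathbb E\,\mathrm{CCV}_T\ge P/2$.*

*(iii) Suppose $\mathbb E\,\mathrm{CCV}_T\le V$ on every instance with common feasibility, where $V>0$. Then on some such instance, the expected regret against a feasible comparator with at most $P$ changes is at least*
$$T/8\quad\text{if }V\le P/32,\qquad\qquad c\min\big\{T,\;P(T/V)^{2/3}\big\}\quad\text{if }V\le cT.$$

*Part (ii) and the first bound in (iii) hold even with full information.*

The proof is in Appendix A.2.

**Comparison with Theorem 6.** Up to factors polynomial in $d$ and $\log T$, we conclude the following.

- The regret bound is optimal by (i). Moreover, an algorithm that attains it at path length $P$ cannot guarantee less against shorter comparators.
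- The term $\mathbb P_T^\star$ in the CCV is necessary by (ii), and the term $P$ is necessary by (iii). A CCV guarantee of $V$ rules out non-trivial regret beyond path length $O(V)$. Every algorithm therefore has a budget, explicit or implicit.
- The exponent $2/3$ persists for comparators that move only by $P$ jumps. Without constraints, these allow regret $\tilde O(\sqrt{PT})$ (Liu et al., 2025). By (iii), that regret would require CCV of order $P^{3/4}T^{1/4}$, while CCV $\tilde O(P)$ forces regret of order $T^{2/3}P^{1/3}$.

## 5 Conclusion

For $2\le P\le T$, the optimal rates of COCO with one-point feedback are $T^{2/3}P^{1/3}$ for dynamic regret and $P+\mathbb P_T^\star$ for CCV, up to factors polynomial in $d$ and $\log T$. One algorithm attains both. We have not optimized the dependence on $d$, and we do not know whether these rates are achievable in time polynomial in $d$. We also make no optimality claim for path lengths much smaller than the diameter. Finally, Theorem 7(i) uses an adaptive adversary, so it does not exclude better regret for short comparators against an oblivious one.

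## A Appendix

### A.1 Proof of Theorem 1

**Step 1: The learner's mean loss.** Fix a round. For any function $F$, let $m$ be given by the recursion of Algorithm 1 with $m=F$ on $N_K$. Put $\Gamma(F)=\mu[F]-m(\mathrm{root})$. Each step of the recursion is concave and nondecreasing, so $\Gamma$ is convex. We claim that
$$\Gamma(F)\le48K\ell\,\mu[|F|]\qquad\text{if $F$ is $\ell$-Lipschitz and }\ell\le1/(48K).\tag{10}$$

Let $v\in N_{k-1}$. All its descendants in $N_K$ lie within $12r_k$ of $v$. So the values $m(c)$ at its children lie in an interval of length $24\ell r_k$. Let $\bar m$ be their mean under $\pi(\cdot|v)$. Using $e^{-a}\le1-a+a^2$ for $|a|\le1$,
$$0\le\bar m-m(v)\le\frac{\mathbb E[(m(c)-\bar m)^2]}{r_k}=\frac{\mathbb E[(m(c)-\bar m)\,m(c)]}{r_k}\le24\ell\,\mathbb E|m(c)|.$$

Let $V_0,\dots,V_K$ be the random walk. Then $m(V_k)$ is a submartingale that ends at $F(V_K)$ and has total expected increase $\Gamma(F)$. So $\mathbb E[F(V_K)\mid V_k]-m(V_k)$ is nonnegative with mean at most $\Gamma(F)$. Hence $\mathbb E|m(V_k)|\le\mu[|F|]+\Gamma(F)$. Summing over levels gives $\Gamma(F)\le24K\ell\,(\mu[|F|]+\Gamma(F))$, which proves (10).

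Now put $\tilde F_{t,i}=F_{t,i}-12K\ell_{t,i}|F_{t,i}|$. The function $2\tilde F_{t,i}$ is $3\ell_{t,i}$-Lipschitz, and $|2\tilde F_{t,i}|\le3|F_{t,i}|$. By convexity, $\Gamma(F_t)\le\frac12\sum_i\Gamma(2\tilde F_{t,i})$. Applying (10) and adding back the bias,
$$\sum_i\mu_t[F_{t,i}]\le m_t(\mathrm{root})+228K\sum_i\ell_{t,i}\,\mu_t[|F_{t,i}|].\tag{11}$$

**Step 2: Following the comparator at every scale.** Fix $I$ and $u$. At the start of $I$, choose a point of $N_k$ within $r_k$ of the comparator. Keep it until the comparator is more than $2r_k$ away, and then choose again. Call the resulting sequence $v_{k,t}$. It changes at most $\mathcal P_I(u)/r_k$ times, and $v_{k,t}$ is always a child of $v_{k-1,t}$.

Let $S_k$ be the number of maximal subintervals of $I$, called *runs*, on which the edge $(v_{k-1,t},v_{k,t})$ is constant. Then
$$\sum_{k=1}^Kr_kS_k\le1+2K\mathcal P_I(u)=:\Sigma.\tag{12}$$

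For an edge $(v,c)$ with $c\in N_k$, the update rule gives
$$\frac{m_t(v)-m_t(c)}{r_k}\le\ln\frac{\pi_{t+1}(c|v)}{\pi_t(c|v)}+\frac2T.$$
Over a run, the right side sums to at most $\ln(13^dT)+2\le\Lambda$. Summing over runs and levels,
$$\sum_{t\in I}m_t(\mathrm{root})\le\sum_{t\in I}F_t(v_{K,t})+\Lambda\Sigma.\tag{13}$$

**Step 3: Uniform concentration.** For $c\in N_k$, define the shrunken value
$$F_{t,i}^k(c)=\operatorname{sign}(F_{t,i}(c))\,\big(|F_{t,i}(c)|-2\ell_{t,i}r_k\big)^+.$$
By regularity, $F_{t,i}^0=0$. For an index $i$ and an edge $(v,c)$ with $c\in N_k$, put $D_t=F^k_{t,i}(c)-F^{k-1}_{t,i}(v)$. Then $|D_t|\le12\ell_{t,i}r_k\le r_k/2$.

Since $e^{a-a^2}\le1+a$ for $|a|\le\frac12$,
$$\mathbb E_t\exp\Big(\frac{D_t-\mathbb E_tD_t}{r_k}-\frac{D_t^2}{r_k^2}\Big)\le1.$$
There are at most $2K(65T)^dT^2$ choices of $i$, an edge, and an interval $J$. By Markov's inequality and a union bound, with probability at least $1-\delta$ all of them satisfy
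$$\sum_{t\in J}\big(D_t-D_t^2/r_k\big)\le\sum_{t\in J}\mathbb E_tD_t+r_k\Lambda.\tag{14}$$
This event does not refer to any comparator.

We have $\|v_{k,t}-u_t\|\le2r_k$. So, for every outcome of the round's randomization, $F^k_{t,i}(v_{k,t})$ lies between $0$ and $F_{t,i}(u_t)$, and within $4\ell_{t,i}r_k$ of the latter. On the comparator's edges we therefore have $|D_t|\le|F_{t,i}(u_t)|$, and hence
$$D_t^2/r_k\le12\ell_{t,i}|F_{t,i}(u_t)|.$$

Apply (14) to every run, and sum over runs, levels and $i$. The increments $D_t$ telescope over levels, giving
$$\sum_{t\in I}F_t(u_t)\le\sum_{t\in I}\sum_i(\mathbb E_tF_{t,i})(u_t)+2\Lambda\Sigma+\sum_{t\in I}\sum_i8\ell_{t,i}r_K.\tag{15}$$

Since $r_K\le1/T$, the last term of (15) and $\sum_{t\in I}|F_t(v_{K,t})-F_t(u_t)|$ add up to at most $1$. Combining (11), (13) and (15), and using $3\Lambda\Sigma+1\le6K\Lambda(1+\mathcal P_I(u))$, proves the theorem. ∎

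### A.2 Proof of Theorem 7

Write $h^2(\varphi_0,\varphi_1)=\int(\sqrt{\varphi_0}-\sqrt{\varphi_1})^2$ for the squared Hellinger distance. Let $\xi_t$ be independent, with density $4\cos^2(2\pi z)$ on $[-\frac14,\frac14]$. The derivative of the square root of this density has squared $L^2$ norm $4\pi^2$. So two translates at distance $\Delta$ satisfy $h^2\le40\Delta^2$.

We also use a standard *testing bound*. Suppose that, in two adaptive experiments, the values of $h^2$ between the conditional observation laws sum to at most $\kappa\le1$ on every history. By backward induction, the Hellinger affinity of the two transcripts is at least $1-\kappa/2$. Their total variation distance is therefore at most $\sqrt\kappa$.

**Part (i).** Put $\epsilon=\min\{1,\sqrt{P/(10240R_0)}\}$. The adversary holds a hidden bit $\beta$, equal to $1$ with probability $\frac14$, and plays
$$f_t(x)=\tfrac12+\tfrac14\big(|x-\epsilon\beta|-\epsilon\beta\big)+\xi_t.$$
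The comparator is $u_t=\epsilon\beta$.

After each round, the adversary computes the posterior probability of $\beta=1$ given the learner's history. Whenever this posterior exits $[\frac18,\frac38]$, it redraws $\beta$. At exit number $\lfloor P/\epsilon\rfloor+1$ it stops instead: all later costs are zero and the comparator is frozen. The path length is thus at most $P$. Call the rounds up to the stop *live*.

Consider a live round, with posterior $p\in[\frac18,\frac38]$, and put $a_t=\min\{x_t,\epsilon\}$. Then $f_t(x_t)-f_t(0)=x_t/4-\beta a_t/2$, which has conditional mean at least $a_t/16$. Therefore
$$\mathbb E\sum_{t\text{ live}}a_t\le16R_0.$$

The two observation densities $\varphi_0,\varphi_1$ are translates at distance $a_t/2$. The posterior's increment has conditional mean zero and conditional variance
$$p^2(1-p)^2\int\frac{(\varphi_1-\varphi_0)^2}{p\varphi_1+(1-p)\varphi_0}\le\frac12h^2(\varphi_0,\varphi_1)\le5\epsilon a_t.$$
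At each exit the posterior is more than $\frac18$ from its starting value $\frac14$. Telescoping $(p-\frac14)^2$ shows that the number $N$ of exits satisfies $\mathbb EN/64\le80\epsilon R_0$. So the adversary stops with probability at most $5120\epsilon^2R_0/P\le\frac12$.

In each live round, $f_t(x_t)-f_t(u_t)=\frac14|x_t-\epsilon\beta|$ has conditional mean at least $\epsilon/32$. The expected regret is therefore at least $\epsilon T/64$. The last assertion of (i) follows by taking $R_0$ to be the worst-case regret at path length $P$.

**Part (ii).** Let $f_t\equiv0$ and $g_t(x)=|x-u_t|$. Draw $u_t$ independently and uniformly from $\{0,1\}$ for $t\le\lceil P\rceil$, and keep it constant afterwards. The path length is at most $P$, and each of the first $\lceil P\rceil$ rounds has expected violation $\frac12$.

**Part (iii).** Put $m=\lfloor P/2\rfloor\ge P/4$. Both constructions use $m$ consecutive groups of rounds. Each group is independently *quiet* with probability $\frac12$. We write $\mathbb E_0$ for expectation conditional on the relevant group being quiet. The point $0$ is always feasible. A bound on average over the random instance implies the same bound for some fixed instance.

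*First bound.* Partition $[T]$ into $m$ groups of length at most $2T/m$. In each group that is not quiet, mark one uniformly random round. Let $f_t(x)=1-x$. Let $g_t(x)=x$ in marked rounds and $g_t\equiv0$ otherwise. The comparator plays $0$ in marked rounds and $1$ otherwise.

Given that round $t$ is marked, $x_t$ has the same law as when its group is quiet. Hence $V\ge\frac m{4T}\sum_t\mathbb E_0x_t$. If $V\le P/32\le m/8$, then $\sum_t\mathbb E_0x_t\le T/2$. It follows that
$$\mathbb E[\mathrm{Regret}_T+\mathrm{CCV}_T]=\mathbb E\sum_{t\text{ unmarked}}(1-x_t)\ge\frac12\sum_t\mathbb E_0(1-x_t)\ge\frac T4.$$
Subtracting $V\le T/8$ gives the claim.

*Second bound.* Put
$$D=\Big\lfloor\min\Big\{\frac Tm,\ \frac{(T/V)^{2/3}}{2000}\Big\}\Big\rfloor,$$
which is at least $1$ if $c$ is small enough. Let each group consist of $\lfloor T/(mD)\rfloor$ windows of length $D$. Together the groups cover $T'\ge T/2$ rounds. In each group that is not quiet, one uniformly random window is *open*.

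- In an open window, $f_t(x)=\frac12-\frac x4+\xi_t$, $g_t\equiv0$ and $u_t=1$.
- In all other rounds, $f_t\equiv\frac12+\xi_t$, $g_t(x)=(x-c_t)^+$ and $u_t=0$. The $c_t$ are independent, with $\Pr(c_t\le z)=z^2$ on $[0,1]$.

Outside open windows, the regret is zero and the conditional expected violation is $x_t^3/3$. So $\sum_{t\le T'}\mathbb E_0x_t^3\le6V$. By Jensen's inequality,
$$\frac1{T'}\sum_{t\le T'}\mathbb E_0x_t^2\le(12V/T)^{2/3}.$$

For a window, let $\mathcal E$ be the event that $\sum x_t^2\le\frac1{80}$ over that window. By Markov's inequality, the probability that $\mathcal E$ fails in a quiet group, averaged over windows, is at most $80D(12V/T)^{2/3}\le\frac14$.

Now compare the case where this window is open with the case where its group is quiet. The histories have the same law until the window starts. Inside the window, the observations at action $x$ satisfy
$$h^2\le40(x/4)^2+2x^2\le5x^2.$$
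Stop both experiments as soon as the learner selects an action that would violate $\mathcal E$. The testing bound with $\kappa=\frac1{16}$ shows that the two probabilities of $\mathcal E$ differ by at most $\frac14$.

So $\mathcal E$ holds in an open window with average probability at least $\frac12$. On $\mathcal E$, every action in the window is at most $\frac12$, and the window contributes regret at least $D/8$. The total expected regret is at least $mD/32$, as required. ∎
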